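\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\SetKwInput{KwInput}{Input}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\EA}{\mathbb{E}_{\mathcal{A}}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\MI}{\mathsf{I}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\law}{\mathrm{law}}
\allowdisplaybreaks

\begin{document}

\title{The Energy--Iteration Pareto Boundary of Federated Learning with Quantized Activations in Wide Orthogonal Linear Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Quantized federated learning (FL) saves energy by running forward passes with low-precision activations, and it relies on further iterations to recover the lost accuracy. The resulting tradeoff is usually obtained by optimizing an upper bound for one algorithm, which leaves open how much another algorithm could gain. In this paper, the tradeoff is determined over all layerwise algorithms for a benchmark task: fitting a shared output vector behind $D$ frozen linear layers that are independent random rotations, in the limit of large width. Each layer sees only its own weights. It may use any quantizer, unlimited memory, and backward messages of any constant precision, and the precision schedule may depend on the data. The optimal relative error is shown to equal the probability that a token fails to traverse the network when every $n$-bit transmission is erased with probability $4^{-n}$. Hence, back-propagation does not help, and a fixed precision $n$ has a sharp threshold of $D/(4^n-1)$ iterations as $D$ grows. The Pareto boundary is then derived for the model in which an $n$-bit layer evaluation costs $n^\alpha$, $1<\alpha<2$, and coding is free. As $D/J\to\infty$ and $\epsilon\to0$, the least energy per device that reaches relative error $\epsilon$ in $J$ iterations is
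\[
(1+o(1))\,D\min_{j\in\{1,\dots,J\}} j\Big(\log_4\frac DJ+\frac1j\log_4\frac J\epsilon\Big)^{\alpha}.
\]
This boundary has a long plateau. Beyond the plateau, running all layers at one precision is suboptimal by a factor that can be arbitrarily large.
\end{abstract}

\section{Introduction}
Federated learning (FL) moves training to battery-powered devices \cite{fedavg}, where quantized neural networks (QNNs) \cite{hubara} can reduce the energy of each iteration. Kim, Saad, Mozaffari, and Debbah \cite{green} studied an FL system whose forward pass uses $n$-bit weights and activations, whose back-propagation uses full precision, and whose uplink uses $m$ bits. Charging an energy proportional to $n^\alpha$ per multiply-accumulate (MAC) operation, they computed a Pareto boundary between energy and the number of rounds. That boundary comes from a convergence bound for one algorithm. Moreover, the bound models the rounding of weights and updates, but not the rounding of activations. It is therefore unclear how far iterations can substitute for activation precision, and how much energy a better algorithm could save.

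Several works have examined quantized activations in deep networks \cite{blumenfeld,tarawneh,aqsgd,clapping}. The work in \cite{blumenfeld} used mean field theory to predict the trainable depth for scalar quantizers, and \cite{tarawneh} studied how the required precision of trained networks scales with depth. The authors in \cite{aqsgd} proved convergence when a layer transmits the quantized change of its activations, and \cite{clapping} addressed the per-sample storage of such methods. However, these works analyze particular quantizers or algorithms. They do not bound what layers with memory and feedback can achieve over many iterations.

The closest results come from network information theory \cite{cuff,yang,velocity}. Following \cite{cuff}, the work in \cite{yang} showed that distortion accumulates when a tree network computes a sum of independent Gaussian vectors. Its converse allows interaction under a data-independent schedule, and it becomes tight as the distortion vanishes. However, it depends only on the total number of bits on each link, so it cannot limit the number of iterations. In \cite{velocity}, the authors analyzed a linear scheme for cascaded Gaussian channels with feedback. The error of that scheme obeys the recursion that our optimal error obeys at constant precision, but it is an achievability result only. Pointer chasing \cite{nisan} gives round lower bounds of a similar spirit for discrete problems. To our knowledge, no earlier converse determines the error of a quantized deep computation as a function of when, and at what precision, each layer is evaluated.

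This paper gives such a converse for wide linear networks with frozen random orthogonal layers, each of which sees only its own weights. In this setting, our contributions are the following:
\begin{itemize}
\item We find the optimal error for every schedule of activation precisions, uplink precisions, and selected devices (Theorem \ref{thm1}). The converse holds with probability tending to one. It allows arbitrary backward messages of constant precision and data-dependent schedules.
\item Under the $n^\alpha$ cost of \cite{green}, with free coding, we find the Pareto boundary between energy and iterations. Its leading constant is exact when the depth is much larger than the number of iterations and the target error is small (Theorem \ref{thm2}).
\item We evaluate the design space of \cite{green} against these limits. At fixed precision, the number of rounds has a sharp threshold that is linear in the depth (Corollary \ref{cor1}). A single precision for all layers is asymptotically optimal on one part of the boundary and loses an unbounded factor on the rest (Corollary \ref{cor2}).
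\end{itemize}
The main new step shows that whatever a layer learns from its predecessor becomes, once multiplied by its weights, fresh Gaussian noise for its successor. This holds for every protocol, including those with feedback. We combine this step with four known ideas: decorrelation by a weak Gaussian observation \cite{eldan,alaoui}, the entropy power recursion of the data-rate theorem \cite{nair}, the continuity of smoothed entropy \cite{polyanskiy}, and strong converses by a change of measure \cite{tyagi}.

Section \ref{sec:model} defines the model, and Section \ref{sec:main} derives the optimal error and the boundary. Section \ref{sec:analysis} compares them with fixed-precision designs, and Section \ref{sec:conclusion} concludes. Theorem \ref{thm1} is proved in the Appendix.

\begin{table}[t]
\caption{Main notation.}
\centering
\begin{tabular}{|c|l|}\hline
$N$, $K$ & Number of devices, and of selected devices\\\hline
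$D$, $W$ & Depth and width of the network\\\hline
$T$, $I$, $J=IT$ & Rounds, iterations per round, total iterations\\\hline
$n$, $m$ & Activation precision, uplink precision\\\hline
$\cS$ & Schedule of all precisions\\\hline
$P(\cS)$ & Average probability that a token is not delivered\\\hline
$\cE$, $\epsilon$ & Relative error and its target\\\hline
\end{tabular}
\end{table}

\section{System Model}\label{sec:model}
A base station (BS) serves $N$ devices. Device $k$ holds a unit vector $x_0^k\in\mathbb R^W$ and a private feature extractor with $D$ frozen linear layers,
\begin{equation}
x_l^k=U_l^k x_{l-1}^k,\qquad l=1,\dots,D.
\end{equation}
The devices train a shared output vector $w$ for the loss
\begin{equation}
F(w)=\frac1N\sum_{k=1}^N F_k(w),\qquad F_k(w)=\frac12\|w-x_D^k\|^2,
\end{equation}
whose minimizer is $w^*=\frac1N\sum_k x_D^k$.

\begin{assumption}\label{ass}
Each $x_0^k$ is uniform on the unit sphere, each $U_l^k$ is uniform on the rotation group $SO(W)$, and all of them are independent.
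\end{assumption}

Orthogonal layers neither amplify nor damp errors \cite{saxe}, so they isolate the effect of quantization. In terms of the constants of \cite{green}, the task is easy at every depth. Each loss is $1$-smooth and $1$-strongly convex, there is no gradient noise, gradients have norm at most $2$ on the unit ball, and the degree of non-iidness is at most $1/2$. We measure an output $\hat w$ by its relative error
\begin{equation}
\cE=\frac{F(\hat w)-F(w^*)}{\E[F(0)-F(w^*)]}=N\|\hat w-w^*\|^2 .
\end{equation}

\subsection{Quantized Neural Networks}
We view a device as a chain of nodes. Node $0$ holds $x_0^k$, node $l$ holds $U_l^k$, and the BS is node $D+1$. Link $l$ goes from node $l-1$ to node $l$, so link $D+1$ is the uplink. A \emph{forward transmission of precision $n$}, where $n\in\{0,1,2,\dots\}$, is an arbitrary string of $nW$ bits sent over one link. Precision $0$ means that the link is idle. Rounding each activation to $n$ bits is one example of such a transmission.

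\subsection{FL Model}
Training has $T$ rounds with $I$ local iterations each, and we write $J=IT$. An iteration uses links $1,\dots,D$ in this order. It then runs a backward pass, in which nodes may send messages to any lower-numbered nodes of the device. At the end of a round, each device uses its uplink, and the BS may reply to all nodes. After the last round, the BS outputs $\hat w$.

A \emph{schedule} $\cS$ lists the precision $n_{k,l,i}$ of link $l\le D$ of device $k$ in iteration $i\le J$, and the precision $m_{k,t}$ of its uplink in round $t$. A device that is not selected has precision $0$ throughout that round.

A \emph{layerwise algorithm} specifies, for each width and each schedule, a protocol whose messages have predetermined lengths. Every message is an arbitrary function of the data of its sender, the messages that the sender has received, and randomness shared by all nodes. The schedule itself may be chosen by a controller that sees all the data and announces its choice before training. This covers adaptive precision and adaptive device selection.

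We let $W\to\infty$ with $N,D,I,T$ fixed. We require that all messages together contain at most $BW$ bits, where $B$ is an arbitrary constant that does not depend on $W$. Thus, $32$-bit back-propagation, vector quantization, error feedback, and the reuse of stored activations are all allowed. The model excludes sharing whole weight matrices between layers. Some such restriction is needed, since node $0$ could otherwise compute $x_D^k$ and have its description relayed unchanged.

\subsection{Computing and Transmission Model}
Following \cite{green,moons}, a MAC operation at precision $n$ has an energy proportional to $n^\alpha$, where $1<\alpha<2$. A layer performs $W^2$ such operations on a vector that it receives. After normalization, the energy per device is
\begin{equation}\label{energy}
E(\cS)=\frac1N\sum_{k=1}^N\sum_{i=1}^J\sum_{l=1}^D n_{k,l,i}^\alpha .
\end{equation}
The uplink energy of \cite{green} is proportional to $mW$, which is negligible on this scale. We do not charge for back-propagation, memory, coding, or keeping the weights exact. Our lower bounds remain valid when these costs are added. Our upper bounds refer to \eqref{energy} only.

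\section{Limits of Time and Energy Efficient Federated QNN}\label{sec:main}
We seek the least energy that meets a target error in $J$ iterations:
\begin{subequations}\label{problem}
\begin{align}
E^*(J,\epsilon)=\inf\quad&\limsup_{W\to\infty}\E[E(\cS)]\\
\text{s.t.}\quad&\limsup_{W\to\infty}\E[\cE]\le\epsilon,\label{constraint}
\end{align}
\end{subequations}
where the infimum is over all layerwise algorithms. The curve $J\mapsto E^*(J,\epsilon)$ is the Pareto boundary. For a given $I$, it is also the boundary between the energy and the number of rounds $T=J/I$.

To express \eqref{constraint} through the schedule, we place a \emph{token} at node $0$ of each device. Each forward transmission of precision $n$ is independently \emph{erased} with probability $4^{-n}$. When link $l$ is used and the token is at node $l-1$, the token moves to node $l$ unless the transmission is erased. Let $P_k(\cS)$ be the probability that the token of device $k$ has not reached the BS when training ends, and let $P(\cS)=\frac1N\sum_kP_k(\cS)$.

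\begin{theorem}\label{thm1}
Under Assumption \ref{ass}, fix $N,D,I,T$ and let $W\to\infty$.
\begin{enumerate}
\item[(a)] For every layerwise algorithm and every $\eta>0$,
\[
\Pr[\cE<P(\cS)-\eta]\to0,
\]
where $\cS$ is the schedule that the algorithm uses.
\item[(b)] For every fixed schedule $\cS$, Algorithm \ref{alg} achieves $\E[\cE]\to P(\cS)$ without backward messages.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendices \ref{app:converse} and \ref{app:achieve}.
\end{proof}

\begin{algorithm}[t]
\caption{Forwarding of quantized residuals}\label{alg}
\KwInput{a schedule $\cS$; set $U_{D+1}$ to the identity}
On each device, set $r_0=x_0$ and $r_1=\dots=r_{D+1}=0$\;
\ForEach{forward transmission, on link $l$, of precision $n\ge1$}{
Let $p$ be the probability that the token is now at node $l-1$\;
Draw $2^{nW}$ fresh uniform unit vectors from the shared randomness\;
Node $l-1$ sends the index of the vector $c$ that maximizes $\langle c,r_{l-1}\rangle$\;
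With $u=\sqrt{p(1-4^{-n})}\,c$, set $r_{l-1}\leftarrow r_{l-1}-u$ and $r_l\leftarrow r_l+U_lu$\;
}
The BS outputs the average of the vectors $r_{D+1}$\;
\end{algorithm}

Algorithm \ref{alg} is a digital counterpart of the scheme in \cite{velocity}, and it sends differences as in \cite{aqsgd}. The substance of Theorem \ref{thm1} is part (a). It shows that a fraction $4^{-n}$ of the signal is left behind at each layer and must wait for a later iteration. Neither feedback nor adaptive scheduling can prevent this.

\subsection{The Pareto Boundary}
An algorithm can use only finitely many schedules, so the law of $\cS$ converges along a subsequence of widths. By Theorem \ref{thm1}, problem \eqref{problem} is therefore equivalent to minimizing $\E[E(\cS)]$ over finitely supported random schedules with $\E[P(\cS)]\le\epsilon$. We define
\begin{equation}\label{ab}
\begin{gathered}
a=\log_4\frac DJ,\qquad b=\log_4\frac J\epsilon,\\
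\Psi=\min_{j\in\{1,\dots,J\}}j\Big(a+\frac bj\Big)^\alpha .
\end{gathered}
\end{equation}

\begin{theorem}\label{thm2}
There are absolute constants $a_0$ and $C$ such that, under Assumption \ref{ass}, for $1<\alpha<2$, $0<\epsilon\le1/2$, and $a\ge a_0$,
\begin{equation}
1-2\epsilon-\frac{C\log a}{a}\le\frac{E^*(J,\epsilon)}{D\Psi}\le1+\frac Ca .
\end{equation}
\end{theorem}

We prove the two inequalities in the next two subsections.

\subsection{A Schedule That Attains the Boundary}
Let $j$ attain the minimum in \eqref{ab}. We split links $1,\dots,D$ into $\lfloor J/j\rfloor$ consecutive blocks, each of length at most $2jD/J+1$. Every device processes the blocks in order. It gives each block $j$ iterations at precision $n=\lceil a+b/j\rceil+2$, while all other links are idle. It uses its uplink once, in the last round, with $m=\lceil\log_4(4/\epsilon)\rceil$.

A token at the start of a block of length $\Lambda$ fails to cross it only if $j$ of its first $\Lambda+j-1$ attempts are erased. Since $\Lambda+j-1\le3jD/J$, this has probability at most
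\begin{equation}
\binom{\Lambda+j-1}{j}4^{-nj}\le\Big(\frac{3eD}{J4^n}\Big)^j\le\Big(\frac{3e}{16}\Big)^j\frac\epsilon J .
\end{equation}
A union bound over the blocks and the uplink gives $P(\cS)\le(3e/16+1/4)\epsilon\le\epsilon$. The energy is $Djn^\alpha\le(1+3/a)^2D\Psi$. This proves the upper bound of Theorem \ref{thm2}.

\subsection{A Lower Bound for All Schedules}
Counting the bits on each link is not enough here. Low-precision transmissions supply bits cheaply, and their drawback is that they move the token slowly. We therefore use cuts that advance through the network over time.

\begin{lemma}\label{lem:cut}
Let $a\ge a_0$, $\Lambda=\lfloor4^a/a\rfloor$, and $a'=\log_4\frac{\Lambda}{a+1}$. Suppose that $P_k(\cS)\le\epsilon'\le1/2$, and let $b'=\log_4(J/\epsilon')$. Then
\[
\sum_{i,l}n_{k,l,i}^\alpha\ge\Big(1-\frac3a\Big)D\min_{j\in\{1,\dots,J\}}j\Big(a'+\frac{b'-1/4}{j}\Big)^\alpha .
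\]
\end{lemma}
\begin{proof}
We form $M=\lfloor D/\Lambda\rfloor$ consecutive blocks of $\Lambda$ links. A \emph{tile} consists of the $\Lambda$ transmissions of one block in one iteration. For $0\le u\le M-J$, \emph{diagonal} $u$ consists of the tiles of block $u+i$ in iteration $i$, for $i=1,\dots,J$. A diagonal is \emph{closed} if each of its tiles contains an erasure. In that case, by induction on $i$, the token has not crossed the last link of block $u+i$ after iteration $i$. Hence, it is not delivered.

Let $\pi_u$ be the probability that diagonal $u$ is closed. Distinct diagonals share no tile, so $1-\epsilon'\le\prod_u(1-\pi_u)$ and $\sum_u\pi_u\le2\epsilon'$. At most $2J$ diagonals have $\pi_u>\epsilon'/J$. The number of remaining diagonals is at least
\begin{equation}\label{count}
M+1-3J\ge(1-3/a)D/\Lambda .
\end{equation}

We fix one of them and let $\nu_i$ be the mean precision in its $i$th tile. By convexity, that tile has energy at least $\Lambda\nu_i^\alpha$. By the arithmetic and geometric mean inequality, it contains no erasure with probability at most $s_i=(1-4^{-\nu_i})^\Lambda$. Thus, the numbers $\beta_i=-\log_4(1-s_i)$ satisfy $\sum_i\beta_i\ge b'\ge1/2$.

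Let $\omega_i=\Lambda4^{-\nu_i}$. We call tile $i$ \emph{fast} if $\omega_i\le a$, and \emph{slow} otherwise. A fast tile has $1-s_i\ge1-e^{-\omega_i}\ge\omega_i/(1+a)$, which gives
\begin{equation}\label{fast}
\nu_i\ge a'+\beta_i .
\end{equation}
A slow tile has $s_i\le(1-4^{-\nu_i})^2e^{-a/2}\le1/2$, because $\Lambda\ge4$. Since $-\log_4(1-s)\le s$ on $[0,1/2]$, and $(1-4^{-\nu})^2\le2\nu^\alpha$ for all $\nu\ge0$, we obtain
\begin{equation}\label{slow}
\beta_i\le\min\{1,\;2e^{-a/2}\nu_i^\alpha\}.
\end{equation}

Let $\beta$ be the sum of $\beta_i$ over the slow tiles. If $\beta<1/4$, we discard the slow tiles, and at least one fast tile remains. If $\beta\ge1/4$, we replace their values $\nu_i$ by $\lceil\beta\rceil$ copies of $a'+1$. By \eqref{slow}, this increases neither the number of values nor the sum of their $\alpha$th powers, because
\[
\lceil\beta\rceil(a'+1)^\alpha\le4\beta(a+1)^2\le\tfrac12e^{a/2}\beta
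\]
for $a\ge a_0$. In both cases, \eqref{fast} leaves us with $j\in\{1,\dots,J\}$ nonnegative values whose sum is at least $ja'+b'-1/4$. By convexity, $\sum_i\nu_i^\alpha\ge j(a'+(b'-1/4)/j)^\alpha$. Multiplying by $\Lambda$ and summing over the diagonals counted in \eqref{count} completes the proof.
\end{proof}

Now consider a random schedule with $\E[P(\cS)]\le\epsilon$, and set $\epsilon'=\min\{1/2,a\epsilon\}$. For a uniformly chosen device $k$, Markov's inequality gives $P_k(\cS)\le\epsilon'$ with probability at least $1-2\epsilon-1/a$. We also have $a'\ge a-O(\log a)$ and $b'\ge b-\log_4a$. Hence, for every $j\ge1$,
\[
a'+\frac{b'-1/4}{j}\ge\Big(1-O\Big(\frac{\log a}{a}\Big)\Big)\Big(a+\frac bj\Big).
\]
Lemma \ref{lem:cut} then gives the lower bound of Theorem \ref{thm2}. \qed

\section{Comparisons and Analysis}\label{sec:analysis}
We now compare these limits with designs that use the control variables $(I,K,m,n)$ of \cite{green}. Throughout this section, Assumption \ref{ass} holds and the limit $W\to\infty$ is taken first.

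\begin{corollary}\label{cor1}
Fix positive integers $N,K,I,m,n$ with $K\le N$. In each round, let $K$ devices be selected uniformly, independently of the data and of other rounds. Let them use precision $n$ in all layers and $m$ on the uplink. Suppose that $D,T\to\infty$ with
\[
\frac{KIT(4^n-1)}{ND}\to\rho .
\]
Then the optimal expected relative error tends to $1$ if $\rho<1$, and to $0$ if $\rho>1$.
\end{corollary}
\begin{proof}
Each erasure that a token meets delays it by one active iteration. The number of active iterations that it needs to reach node $D$ is thus one plus a sum of $D$ independent geometric variables of mean $1/(4^n-1)$. Its device is selected in a binomial number of rounds with mean $KT/N$. If $\rho<1$, the law of large numbers shows that the token fails to reach node $D$ with probability tending to one. If $\rho>1$, it reaches node $D$ with a diverging number of uplink attempts left, each of which succeeds with probability at least $3/4$. Theorem \ref{thm1} completes the proof.
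\end{proof}

Corollary \ref{cor1} shows that $T\sim ND/(KI(4^n-1))$ rounds are necessary and sufficient. Below this threshold, no algorithm asymptotically improves on the output $\hat w=0$, although the smoothness, convexity, and heterogeneity bounds do not depend on $D$. Hence, a general convergence bound that accounts for quantized activations must depend on the depth.

A converse based on the total bits per link cannot detect this threshold. If a device that is active in all $J$ iterations could spend the same bits one link after another, its token would miss node $D$ with probability at most $D4^{-nJ}$. When $J$ is a fixed fraction below the threshold, this quantity is exponentially small, while the true error tends to $1$.

We call a schedule \emph{uniform} if each device runs all $D$ layers at a single precision in all of its active iterations. Every design in \cite{green} is uniform.

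\begin{corollary}\label{cor2}
Fix $0<\theta<1$. Let $D\to\infty$ with $J=D^{\theta+o(1)}$, $\epsilon\to0$, and $\epsilon=D^{-o(1)}$. Then
\begin{equation}\label{phi}
\frac{E^*(J,\epsilon)}{D(\log_4D)^\alpha}\to\phi(\theta)=\min_{j\in\{1,2,\dots\}}j\Big(1-\theta+\frac\theta j\Big)^\alpha .
\end{equation}
We have $\phi(\theta)=1$ if and only if $\theta\le\theta_0=2(1-2^{-1/\alpha})$, and $\phi(\theta)\to0$ as $\theta\to1$. If only uniform schedules are allowed, the limit in \eqref{phi} equals $1$ for every $\theta$.
\end{corollary}
\begin{proof}
Since $a\sim(1-\theta)\log_4D$ and $b\sim\theta\log_4D$, Theorem \ref{thm2} gives \eqref{phi}. The minimized expression is convex in $j$ and equals $1$ at $j=1$. Hence, $\phi(\theta)=1$ exactly when $2(1-\theta/2)^\alpha\ge1$. Taking $j=\lceil1/(1-\theta)\rceil$ gives $\phi(\theta)=O((1-\theta)^{\alpha-1})$.

Among uniform schedules, one iteration at precision $\log_4(D/\epsilon)+O(1)$ attains the limit $1$, by a union bound. Conversely, a random device has $P_k(\cS)<1/2$ with probability at least $1-2\epsilon$. Suppose that such a device runs $J_k$ iterations at precision $n\ge1$. The delay of its token dominates a binomial variable with parameters $D$ and $4^{-n}$, which is at least $\lfloor D4^{-n}\rfloor$ with probability at least $1/2$. Thus, $J_k\ge\max\{1,D4^{-n}\}$. Since $4^{-n}n^\alpha$ is nonincreasing on the positive integers, the energy $DJ_kn^\alpha$ is at least $D\lfloor\log_4D\rfloor^\alpha$.
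\end{proof}

\begin{table}[t]
\caption{Optimal energy $\phi(\theta)$ relative to uniform schedules. The optimal $j$ is in parentheses.}\label{tab}
\centering
\begin{tabular}{|c|c|c|c|c|}\hline
$\alpha$&$\theta=0.8$&$\theta=0.9$&$\theta=0.95$&$\theta=0.99$\\\hline
$1.25$&$1$ (1)&$0.95$ (2)&$0.84$ (5)&$0.59$ (25)\\\hline
$1.75$&$0.79$ (3)&$0.53$ (7)&$0.33$ (14)&$0.10$ (74)\\\hline
\end{tabular}
\end{table}

Table \ref{tab} evaluates \eqref{phi}. For the value $\alpha=1.25$ used in \cite{green}, we have $\theta_0\approx0.851$. Thus, $D^{0.85}$ iterations save no energy to leading order over a single iteration. Beyond $\theta_0$, energy is saved by finishing one block of layers before starting the next.

Theorem \ref{thm2} also shows how the accuracy affects the precision. The real minimizer in \eqref{ab} is $j=(\alpha-1)b/a$. For fixed $\alpha$ and $1\ll a\ll b\ll aJ$, our schedule therefore has
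\[
n\sim\frac{\alpha}{\alpha-1}\log_4\frac DJ,\qquad E(\cS)\sim\frac{\alpha^\alpha}{(\alpha-1)^{\alpha-1}}\,D\,a^{\alpha-1}b .
\]
In this regime, a stricter accuracy target is met by more repetitions at the same precision.

\section{Conclusion}\label{sec:conclusion}
We have determined the optimal error of layerwise FL with quantized activations for wide linear networks with frozen random orthogonal layers. The error is governed by an erasure process, regardless of memory, back-propagation, or adaptive scheduling. Under the $n^\alpha$ energy model, this description yields the Pareto boundary to leading order when the depth far exceeds the number of iterations and the target error is small. It also identifies where uniform precision is optimal. Our results are asymptotic in the width, and the matching scheme uses codebooks whose cost is not charged. We have not determined the boundary for nonlinear or trainable layers.

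\appendix
\subsection{Additional Notation and Known Results}
We write $\gamma$ for the centered Gaussian law on $\mathbb R^W$ with independent coordinates of variance $1/W$. Differential entropy $h$, mutual information $\MI$, and divergence $\KL$ are in nats. Terms $o(1)$ and $O(\cdot)$ refer to $W\to\infty$, and $\EA$ is the expectation conditioned on an event $\cA$. Couplings may enlarge the probability space. We use the following published results.

\emph{(F1)} \cite{talagrand} A vector $v$ can be coupled with $g\sim\gamma$ so that $\E\|v-g\|^2\le\frac2W\KL(\law(v)\,\|\,\gamma)$.

\emph{(F2)} For $d\ge3$, a random $U\in SO(d)$ can be coupled with a uniform $U'\in SO(d)$ so that $\E\|U-U'\|_F^2\le\frac Cd\KL(\law(U)\,\|\,\law(U'))$, where $C$ is absolute. This is the Otto--Villani theorem \cite{otto} applied to the logarithmic Sobolev inequality on $SO(d)$ \cite{meckes}.

\emph{(F3)} \cite{payaro} Let $x$ be a random unit vector, and let $Y=\sqrt\lambda\,x+Z$ with $Z$ standard Gaussian and independent of $x$. Then $\frac{d}{d\lambda}\E\,\mathrm{tr}\,\Cov(x|Y)=-\E\|\Cov(x|Y)\|_F^2$. In particular, $\int_0^\infty\E\|\Cov(x|Y)\|_F^2\,d\lambda\le1$.

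\emph{(F4)} \cite{cover} The entropy power $\Phi(v)=\frac{W}{2\pi e}e^{2h(v)/W}$ satisfies $\Phi(v)\le\E\|v-c\|^2$ for every constant $c$. If $g\sim\gamma$ is independent of $v$, then $\Phi(v+tg)\ge\Phi(v)+t^2$.

\subsection{The Effect of One Layer}
The first lemma shows that $O(W)$ bits of knowledge about a rotation reveal almost nothing about the image of an unpredictable direction.

\begin{lemma}\label{lem:fresh}
Let $U\in SO(W)$ and $\Delta\in\mathbb R^W$, with $\|\Delta\|\le2$, be independent given a $\sigma$-field $\cP$. Let $H$ be a $\cP$-measurable two-dimensional subspace, and let $G=\E[\Delta\Delta^{\top}|\cP]$. Suppose that $\E\|G\|_{\rm op}\to0$, and that the expected divergence of $\law(U|\cP)$ from the uniform law is $O(W)$. Then there is a vector $g\sim\gamma$, independent of $(\cP,U|_H,\Delta)$, such that
\[
\E\big\|U\Delta-\|\Delta\|g\big\|^2\to0 .
\]
\end{lemma}
\begin{proof}
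Let $\cP'$ be generated by $\cP$ and the restriction $U|_H$. Given $\cP'$, the variables $U$ and $\Delta$ remain independent, and the law of $\Delta$ is unchanged. The rotations that agree with $U$ on $H$ form an isometric copy of $SO(W-2)$. By the chain rule, the expected divergence of $\law(U|\cP')$ from the uniform law on this copy is $O(W)$.

Using (F2), we generate $U'$ from $\cP'$, $U$, and fresh randomness, so that $U'$ is uniform on this copy given $\cP'$, and $\kappa=\E[\|U-U'\|_F^2|\cP']$ has mean $O(1)$. The pair $(U,U')$ is independent of $\Delta$ given $\cP'$. Hence,
\begin{align*}
\E[\|(U-U')\Delta\|^2|\cP']&\le\min\{16,\kappa\|G\|_{\rm op}\}\\
&\le4\sqrt{\kappa\|G\|_{\rm op}} .
\end{align*}
The mean of the last term tends to $0$ by the Cauchy--Schwarz inequality.

We write $\Delta=\Delta_H+\Delta_\perp$ with $\Delta_H\in H$ and $\Delta_\perp\perp H$. Then $\E\|\Delta_H\|^2\le2\E\|G\|_{\rm op}\to0$. Given $(\cP',\Delta)$, we have $U'\Delta_\perp=\|\Delta_\perp\|\zeta$, where $\zeta$ is uniform on the unit sphere of $(UH)^\perp$. If $\Delta_\perp=0$, we draw $\zeta$ afresh. Multiplying $\zeta$ by an independent radius and adding an independent Gaussian vector in $UH$ gives a vector $g$ with conditional law $\gamma$ and $\E\|g-\zeta\|^2=O(1/W)$. The triangle inequality completes the proof.
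\end{proof}

The second lemma bounds how well a receiver can track a vector that is driven by such increments.

\begin{lemma}\label{lem:track}
Fix $s$ and $k_1,\dots,k_s\ge0$. Let $y_0,\dots,y_s$ be random vectors in the unit ball, and let $d_r=\|y_r-y_{r-1}\|$. Let $V_0$ be any random variable, and let $V_r=(V_{r-1},M_r)$, where $M_r$ takes at most $2^{k_rW}$ values. Suppose that for each $r$ there is a vector $g_r\sim\gamma$, independent of $(V_{r-1},y_{r-1},d_1,\dots,d_r)$, with
\[
\E\|y_r-y_{r-1}-d_rg_r\|^2\to0 .
\]
If $\Pr[\cA]$ is bounded away from $0$ and $\tilde y$ is a function of $V_s$, then
\[
\EA\|y_s-\tilde y\|^2\ge\sum_{r=1}^s4^{-(k_r+\dots+k_s)}\EA[d_r^2]-o(1).
\]
\end{lemma}
\begin{proof}
We first remove the conditioning. The conditioned law has divergence $\ln(1/\Pr[\cA])=O(1)$ from the original law. By the chain rule, the law of $g_r$ given $\cA$ and $(V_{r-1},y_{r-1},d_1,\dots,d_r)$ has expected divergence $O(1)$ from $\gamma$. By (F1), changing $g_r$ by $O(1/W)$ in mean square restores its law and its independence under $\cA$. Conditioning multiplies the other mean square errors by at most $1/\Pr[\cA]$. The hypotheses thus hold under the conditioned law, and we may assume that $\cA$ is the sure event.

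We fix $\tau\in(0,1]$ and let $z\sim\gamma$ be independent of everything else. For any two vectors $y,y'$ of finite second moment with $\delta=\E\|y-y'\|^2$, we claim that
\begin{equation}\label{stable}
\Phi(y+\sqrt\tau z)\ge\big(1-2\sqrt{\delta/\tau}\big)\,\Phi(y'+\sqrt\tau z).
\end{equation}
We may assume that $t=\sqrt{\delta/\tau}\in(0,1)$. With independent copies $z_1,z_2$ of $z$, we realize $y'+\sqrt\tau z$ as the sum of the outputs $y+\sqrt{(1-t)\tau}z_1$ and $y'-y+\sqrt{t\tau}z_2$ of two parallel Gaussian channels. By data processing, $\MI(y';y'+\sqrt\tau z)$ is at most the sum of their mutual informations. Using (F4) for the first channel and the Gaussian capacity for the second, we get
\[
\frac{\Phi(y'+\sqrt\tau z)}{\tau}\le\frac{\Phi(y+\sqrt\tau z)}{(1-t)\tau}\Big(1+\frac{\delta}{t\tau}\Big).
\]
Since $\delta/(t\tau)=t$ and $(1-t)/(1+t)\ge1-2t$, this proves \eqref{stable}.

Let $\bar\Phi(y|V)$ be the mean, over $V$, of the entropy power of $\law(y+\sqrt\tau z|V)$. Conditioning on a variable $M$ with $L$ values lowers the average entropy by at most $\ln L$. By Jensen's inequality,
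\begin{equation}\label{message}
\bar\Phi(y|V,M)\ge L^{-2/W}\bar\Phi(y|V).
\end{equation}
We set $\hat d_r=\lfloor Wd_r\rfloor/W$, which takes at most $2W+1$ values, and $\hat V_r=(V_r,\hat d_1,\dots,\hat d_r)$. Then
\begin{align*}
4^{k_r}\bar\Phi(y_r|\hat V_r)&\ge\bar\Phi(y_r|\hat V_{r-1},\hat d_r)\\
&\ge\bar\Phi(y_{r-1}+\hat d_rg_r|\hat V_{r-1},\hat d_r)-o(1)\\
&\ge\bar\Phi(y_{r-1}|\hat V_{r-1},\hat d_r)+\E[\hat d_r^2]-o(1)\\
&\ge\bar\Phi(y_{r-1}|\hat V_{r-1})+\E[d_r^2]-o(1).
\end{align*}
The first and last steps use \eqref{message}. The second applies \eqref{stable} conditionally, with all entropy powers bounded by $6$. The third uses (F4) and the independence of $g_r$. We iterate this inequality and use $\bar\Phi(y_s|\hat V_s)\le\E\|y_s-\tilde y\|^2+\tau$. Since $\tau$ is arbitrary, the lemma follows.
\end{proof}

\subsection{Proof of Theorem \ref{thm1}(a)}\label{app:converse}
Suppose that the claim fails along a subsequence of widths. There are finitely many schedules. Along a further subsequence, one schedule $\cS$ is therefore used, with $\cE<P(\cS)-\eta$, with probability bounded away from $0$. We run the protocol for $\cS$ on all inputs, and we fix its shared randomness so that this probability does not decrease. We also project $\hat w$ onto the unit ball, which cannot increase $\cE$. The result is a deterministic protocol with a fixed schedule, for which
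\[
\cA=\{\cE<P(\cS)-\eta\}
\]
has probability bounded away from $0$. We will show that $\EA[\cE]\ge P(\cS)-o(1)$, which is a contradiction.

\emph{Step 1: Weak side information.} We consider one device and omit its index. We number its forward transmissions $1,\dots,S$ in time order. Let $Z$ be an independent standard Gaussian vector, and define
\[
Y_0=\sqrt\lambda\,x_0+Z,\qquad Y_l=U_lY_{l-1}.
\]
These vectors are used only in the analysis. Let $\Omega$ collect the data and the vectors $Z$ of all other devices. For $1\le l\le D+1$ and $0\le s\le S$, let $\cR_l(s)$ be generated by
\[
\Omega,\quad U_l,\dots,U_D,\quad Y_{l-1},
\]
and those of the first $s$ transmissions that use link $l$. Nodes $l,\dots,D+1$ hear from lower nodes only through link $l$. Hence, $\cR_l(s)$ determines every message that they send before transmission $s+1$, and $\cR_{l+1}(s)\subseteq\cR_l(s)$. We define
\[
\hat x_l(s)=\E[x_D|\cR_l(s)],\qquad\Sigma_l(s)=\Cov(x_D|\cR_l(s)).
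\]

In $\cR_l(s)$, we can replace $Y_{l-1}$ by $Y_D$. The vector $Y_D-\sqrt\lambda\,x_D$ is standard Gaussian and independent of $\Omega$ and of all data and messages. Applying (F3) conditionally gives $\int_0^{\sqrt W}\E\|\Sigma_l(s)\|_F^2\,d\lambda\le1$. Summing over the finitely many pairs $(l,s)$, we find a single $\lambda\le\sqrt W$ such that
\begin{equation}\label{pin}
\E\|\Sigma_l(s)\|_F^2\to0\quad\text{for all }l,s.
\end{equation}
For an $\cR_l(s)$-measurable vector $v$ with $\|v\|=O(1)$, we then have $\E\langle x_D-\hat x_l(s),v\rangle^2=\E[v^\top\Sigma_l(s)v]\to0$. Consequently,
\begin{equation}\label{orth}
\EA|\langle x_D-\hat x_l(s),v\rangle|\to0 .
\end{equation}

Let $e_l(s)=\EA\|x_D-\hat x_l(s)\|^2$, and let $p_l(s)$ be the probability that the token has not crossed link $l$ after $s$ transmissions. We prove by induction on $l$ that
\begin{equation}\label{claim}
e_l(s)\ge p_l(s)-o(1)\quad\text{for all }s.
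\end{equation}

\emph{Step 2: The first link.} Let $V_0=(\Omega,U_1,\dots,U_D,Y_0)$. Multiplying $x_0$ by an independent radius gives $g'\sim\gamma$ with $\E\|g'-x_0\|^2\to0$ and $\MI(g';V_0)=\MI(x_0;Y_0)\le\lambda/2$. By (F1), applied given $V_0$, there is a vector $g\sim\gamma$ that is independent of $V_0$ and satisfies $\E\|g-g'\|^2\le\lambda/W\to0$. We apply Lemma \ref{lem:track} with one step, $y_0=0$, and $y_1=x_0$. For $M_1$, we take all messages on link $1$ among the first $s$ transmissions. This gives \eqref{claim} for $l=1$.

\emph{Step 3: Increments are fresh.} Let $2\le l\le D+1$, $U=U_{l-1}$, and $X=(x_0,U_1,\dots,U_{l-2})$. We define
\[
\bar x_r=\E[x_{l-2}|\cR_{l-1}(r)],\qquad y_r=U\bar x_r,
\]
so that $\hat x_{l-1}(r)=U_D\cdots U_l\,y_r$. Let $V_0=(\Omega,U_l,\dots,U_D,Y_{l-1})$. If transmission $r$ uses link $l$, let $M_r$ be its message and $k_r$ its precision. Otherwise, let $M_r$ be constant and $k_r=0$. Then $V_r$ generates $\cR_l(r)$. We now verify the hypothesis of Lemma \ref{lem:track}.

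Let $\Xi=(\Omega,U_l,\dots,U_D,Y_{l-2})$. Given $\Xi$, the matrix $U$ is uniform and independent of $X$. Let $\Pi_r$ list the messages of this device that precede transmission $r$ and are sent either on link $l-1$ or by one of the nodes $l-1,\dots,D+1$. This list includes their backward messages. Each entry is a function of $\Xi$, the earlier entries, and only one of $X$ and $U$. Given $\Xi$, every value of $\Pi_r$ thus corresponds to a product set of pairs $(X,U)$. Hence, $X$ and $U$ are independent given $\cP_r=\sigma(\Xi,\Pi_r)$. The expected divergence of $\law(U|\cP_r)$ from the uniform law is
\[
\MI(U;\Pi_r|\Xi)\le BW\ln2 .
\]
Moreover, $\cP_r$ and $U$ together generate $\cR_{l-1}(r-1)$. It follows that $x_{l-2}$ has the same conditional law given $\cP_r$ as given $\cR_{l-1}(r-1)$. Since this holds for every $r$, the vectors $\bar x_0,\dots,\bar x_{r-1}$ are $\cP_r$-measurable.

If transmission $r$ does not use link $l-1$, then $y_r=y_{r-1}$, and any fresh $g_r$ suffices. Otherwise, its message $M'$ is a function of $X$ and $\cP_r$. By conditional independence, $\bar x_r=\E[x_{l-2}|\cP_r,M']$. Therefore, $\Delta=\bar x_r-\bar x_{r-1}$ is independent of $U$ given $\cP_r$, and
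\[
\E[\Delta\Delta^\top|\cP_r]\preceq\Cov(x_{l-2}|\cP_r).
\]
The right-hand side is an orthogonal conjugate of $\Sigma_{l-1}(r-1)$, so its expected operator norm tends to $0$ by \eqref{pin}.

We apply Lemma \ref{lem:fresh} with a $\cP_r$-measurable plane $H$ that contains $Y_{l-2}$ and $\bar x_{r-1}$. It yields $g_r$ with $\E\|y_r-y_{r-1}-d_rg_r\|^2\to0$, where $d_r=\|\Delta\|$. The triple $(\cP_r,U|_H,\Delta)$ determines $Y_{l-1}=UY_{l-2}$, the vector $y_{r-1}$, the earlier messages on link $l$, and $d_1,\dots,d_r$. Hence, $g_r$ has the independence that Lemma \ref{lem:track} requires.

\emph{Step 4: The recursion.} By \eqref{orth} and the nesting of the $\sigma$-fields,
\begin{align*}
e_l(s)&=e_{l-1}(s)+\EA\|\hat x_{l-1}(s)-\hat x_l(s)\|^2+o(1),\\
\EA[d_r^2]&=e_{l-1}(r-1)-e_{l-1}(r)+o(1).
\end{align*}
Let $Q_r=4^{-(k_r+\dots+k_s)}$ and $Q_{s+1}=1$. Lemma \ref{lem:track}, with $\tilde y=(U_D\cdots U_l)^\top\hat x_l(s)$, gives
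\begin{align}
&e_l(s)+o(1)\nonumber\\
&\ge e_{l-1}(s)+\sum_{r=1}^sQ_r\big(e_{l-1}(r-1)-e_{l-1}(r)\big)\label{rec1}\\
&=Q_1e_{l-1}(0)+\sum_{r=1}^s(Q_{r+1}-Q_r)\,e_{l-1}(r).\label{rec2}
\end{align}
The weights in \eqref{rec2} are nonnegative and sum to one. By the induction hypothesis, we may thus replace $e_{l-1}$ by $p_{l-1}$. Expression \eqref{rec1} then equals $p_l(s)$. Indeed, a token that has not crossed link $l$ either has not crossed link $l-1$, or crossed it at some time $r$ and met only erasures on link $l$ afterwards. This proves \eqref{claim}.

\emph{Step 5: Combining the devices.} For device $k$, let $\cR^k=\cR_{D+1}(S)$, $\hat x^k=\hat x_{D+1}(S)$, and $\xi^k=x_D^k-\hat x^k$. By \eqref{claim}, $\EA\|\xi^k\|^2\ge P_k(\cS)-o(1)$.

Let $\Pi$ be the list of all uplink messages. Each entry is a function of the earlier entries and the data of one device. Hence, the devices, together with their vectors $Z$, are independent given $\Pi$. It follows that $\hat x^k$ is a function of $\Pi$ and $Y_D^k$. Since $\cR^k$ determines $\Pi$ and everything held by the other devices, the vectors $\xi^{k'}$ with $k'\ne k$ and the vector $v=\sum_{k'}\hat x^{k'}-N\hat w$ are $\cR^k$-measurable. We have $N(w^*-\hat w)=\sum_k\xi^k+v$, and all cross terms vanish by \eqref{orth}. Therefore,
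\[
\EA[\cE]\ge\frac1N\sum_{k=1}^N\EA\|\xi^k\|^2-o(1)\ge P(\cS)-o(1),
\]
which is the desired contradiction. \qed

\subsection{Proof of Theorem \ref{thm1}(b)}\label{app:achieve}
We consider one device and set $\tilde r_l=U_D\cdots U_{l+1}r_l$, where an empty product is the identity. Algorithm \ref{alg} preserves $\sum_{l=0}^{D+1}\tilde r_l=x_D$. We claim that, after each transmission, the Gram matrix of $\tilde r_0,\dots,\tilde r_{D+1}$ converges in probability to the diagonal matrix that lists the probabilities of the token's positions. This holds initially.

Consider a transmission on link $l$, and write $q=4^{-n}$ and $r=r_{l-1}$. If $p=0$, nothing changes. Otherwise, a uniform unit vector has inner product at least $t\in(0,1)$ with $r/\|r\|$ with probability $(1-t^2)^{W/2}e^{o(W)}$. As in the classical spherical code \cite{sakrison}, the largest of the $2^{nW}$ inner products thus converges to $\sqrt{1-q}$. By symmetry, the rest of $c$ points in a uniform direction $\zeta\perp r$. Since $\|r\|^2\to p$, we obtain
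\[
u=(1-q)r+\sqrt{pq(1-q)}\,\zeta+o(1)
\]
in probability. Hence, $\|u\|^2=p(1-q)$, $\|r-u\|^2\to pq$, and $\langle u,r-u\rangle\to0$. After rotation to the output coordinates, $r$ and $\zeta$ are asymptotically orthogonal to all other residuals, and so are $u$ and $r-u$. The update therefore moves mass $p(1-q)$ from node $l-1$ to node $l$, as the token does. This proves the claim.

At the end, $\|x_D-r_{D+1}\|^2\to P_k(\cS)$ in probability. All residuals are bounded by a constant, so the convergence also holds in mean. The error vectors of different devices are independent, and they have mean zero by rotational symmetry. Thus, $\E[\cE]\to P(\cS)$. \qed

\end{document}
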